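# How Long Does the Bayesian Tensor Envelope Sampler Take to Find the Envelope?

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** Bayesian tensor envelope regression is fitted by a Gibbs sampler that alternates between the eigenvectors and the eigenvalues of the mode covariances. We determine how long this sampler takes to move from one envelope to another as the images grow. Consider $n$ images with $R$ voxels and side lengths $r_k$. To first order, the logarithm of this time is the largest value of $(nR/r_k)\log\{(a+b)/(2\sqrt{ab})\}$ over the modes $k$ and the spectral gaps $(a,b)$ that the envelope must cross. The formula holds even for signals so strong that the posterior identifies the true envelope, and no sampler that alternates in this way has a smaller exponent. We give an inexpensive additional move that finds the envelope in a bounded number of iterations. We also show that, for unrestricted data, envelope estimation is NP-hard already with vector responses.

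---

## 1 Introduction

A brain imaging study usually has far more voxels than subjects, so a regression with the image as response needs dimension reduction. The envelope model of Cook et al. (2010) assumes that the predictors act only along a few eigenvectors of the error covariance. Li and Zhang (2017) extended the model to tensors. Khare et al. (2017) gave a Bayesian version for vectors, whose sampler redraws two eigenvectors at a time, as in Hoff (2009). Naji et al. (2026) combine the two and base their simulations on 1500 Gibbs iterations.

We ask how many iterations this sampler needs to correct a wrong envelope. The tables of Naji et al. prompt the question. Several of the errors reported there are close to those of an estimator that uses the wrong eigenvectors (Section 5).

The convergence guarantees we know for envelope samplers are qualitative (Khare et al., 2017; Chakraborty and Su, 2024). Complexity bounds for Bingham distributions (Ge et al., 2021; Leake et al., 2021; Power, 2026) concern a single draw with the eigenvalues held fixed. Envelope likelihoods are known to have local maxima, which is why Cook et al. (2016) and Zhang et al. (2023) select eigenvectors by their association with the predictors. In variable selection, a consistent posterior is known to be compatible with slow mixing (Yang et al., 2016). We know of no earlier rate for an envelope sampler and no hardness result for the vector envelope.

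This paper has three results. First, we find the exact exponent of the time needed to travel between any two envelopes, for arbitrary bounded spectra and growing dimensions. Second, we remove the obstruction with a move that changes the envelope while holding the covariance fixed. Third, we show that no method can be efficient on all data sets unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 describes the motivating experiment, and Section 3 reviews the model. The theorems are in Section 4. Section 5 returns to the published simulations, and Section 6 concludes. All proofs are in the Appendix.

## 2 Data

In the third and fourth simulation scenarios of Naji et al. (2026), there are $n=30$ or $50$ images of size $r\times r\times r$, with $r$ between 20 and 100. Each mode has $u$ material eigenvalues drawn uniformly from $(1,5)$ and $r-u$ immaterial eigenvalues drawn uniformly from $(15,20)$. The two predictors and the core coefficients are standard normal.

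This design favors the envelope, because the discarded directions carry most of the noise. It also gives each mode covariance an effective sample of $nr^2$ fibers, while each coefficient is seen only $n$ times. These two features are what slow the sampler. Our asymptotics follow the fourth scenario, in which the image grows and the envelope dimension stays fixed.

## 3 Brief Review

### 3.1 Tensor Envelope

Let the images have size $r_1\times\cdots\times r_m$, and put $R=\prod_k r_k$. With the vectorized images as the rows of $Y$, the model is
$$Y=X\beta+E .$$
Here $X$ is a fixed $n\times p$ matrix, and the rows of $E$ are independent $N(0,\Sigma)$ vectors with
$$\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1,\qquad \Sigma_k=O_k\,\mathrm{diag}(\omega_k)\,O_k^T .$$
The first $u_k$ columns of the orthogonal matrix $O_k$, and their eigenvalues, are called *material*. These columns span the envelope $\mathcal E_k$, whose projector is $P_k$. The coefficients satisfy $\beta=\beta P$, where $P=P_m\otimes\cdots\otimes P_1$. The eigenvalues are nonincreasing within the material block and within the immaterial block.

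We write $\mathcal X$ for the set of states $x=(O_k,\omega_k)_{k\le m}$. A star marks a true value. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 3.2 Prior Distributions and Gibbs Sampler

We use the prior of Naji et al. with mean zero.

- Given $x$, the rows of $\beta$ are independent $N(0,P\Sigma)$ vectors.
- The matrix $O_k$ has density proportional to $\exp\{-\mathrm{tr}(B_kO_k^TA_kO_k)/2\}$. We take $B_k$ diagonal, so column signs play no role.
- The two blocks of $\omega_k$ are ordered inverse-Gamma samples with fixed parameters $(\alpha_{1k},\lambda_{1k})$ and $(\alpha_{0k},\lambda_{0k})$.

We call the prior *symmetric* if, in every mode, $A_k=I$ and the two blocks have the same parameters.

Let $dx$ be Haar measure in the $O_k$ times Lebesgue measure in the $\log\omega_{kj}$, and let $\rho$ be the prior density. Integrating out $\beta$ gives
$$\Pi(dx)\propto\rho(x)\,|\Sigma|^{-n/2}\exp\{-\tfrac12\mathrm{tr}(Y\Sigma^{-1}Y^T)+\psi(x)\}\,dx, \tag{1}$$
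where
$$\psi(x)=\tfrac12\mathrm{tr}(HYP\Sigma^{-1}Y^T),\qquad H=X(I+X^TX)^{-1}X^T .$$

A *Gibbs step* redraws one eigenvalue, or one pair of columns of some $O_k$, from its full conditional under (1). There are $M=\sum_k r_k(r_k+1)/2$ such steps, and the *random-scan sampler* chooses among them uniformly. The conditionals displayed in the appendix of Naji et al. omit the blocks of $\Sigma^{-1}$ that are material in some modes and immaterial in others. We use the exact conditionals.

**Definition 1.** A sampler is *alternating* if each step preserves $\Pi$ and, for every $k$, leaves either $P_k$ or $\omega_k$ unchanged.

This class contains Gibbs steps in any fixed or random order. It also contains Metropolis versions of these steps, and exact draws of a whole matrix $O_k$.

## 4 Methodology

Put $r=\max_k r_k$, $N_k=nR/r_k$ and $N=nR/r$. We fix $m$, $p$, $u_1,\dots,u_m$ and a constant $C_0$, let $r\to\infty$, and assume the following.

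- **(A1)** $r_k\ge r/C_0$ for all $k$, and $N/(r^2\log N)\to\infty$.
- **(A2)** The eigenvalues $\sigma_{k1}\ge\cdots\ge\sigma_{kr_k}$ of $\Sigma_k^*$ lie in $[1/C_0,C_0]$, and $\|A_k\|,\|B_k\|\le C_0$.
- **(A3)** The signal $s=\|X\beta^*\|_F^2$ is $o(N)$.

For $m=3$, the growth condition in (A1) is $n/\log r\to\infty$. For $m\ge4$ it holds even with one image. When $\|X^TX\|=O(n)$, (A3) allows $\|\beta^*\|_F^2=o(r^{m-1})$, so for tensors the coefficients may diverge.

### 4.1 Allocations

Rank the eigenvalues of $\Sigma_k$ from largest to smallest, and let $J_k$ be the set of ranks of the material ones. We call $J(x)=(J_1,\dots,J_m)$ the *allocation* of $x$. It is defined almost everywhere, and together with the mode covariances it determines the envelope. Let $J^*$ be the true allocation, with ties broken arbitrarily. Put
$$c_{kj}(J)=|J_k\cap\{1,\dots,j\}|,\qquad b_{kj}=N_k\log\frac{\sigma_{kj}+\sigma_{k,j+1}}{2\sqrt{\sigma_{kj}\sigma_{k,j+1}}}.$$

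**Definition 2.** The *barrier* between two allocations is
$$d(J,J')=\max\{b_{kj}: c_{kj}(J)\ne c_{kj}(J')\},\qquad d(J,J)=0 .$$

It satisfies $d(J,J'')\le\max\{d(J,J'),d(J',J'')\}$.

An initial law $\mu$, which may depend on the data, is a *warm start at $J^0$* if it is supported on $\{J(x)=J^0\}$ and $d\mu/d\Pi\le e^{o_P(N)}$. Section A.1 verifies two examples. One is the posterior conditioned on any allocation. The other is a slightly randomized spectral decomposition of an accurate covariance estimate, with any $u_k$ eigenvectors declared material.

### 4.2 Time to Change the Envelope

**Theorem 1:** *Assume (A1)–(A3). Take a warm start at $J^0$, and let $\tau$ be the first step at which the allocation equals $J^1$.*

*(i) For every alternating sampler and all $t$,*
$$\Pr(\tau\le t\mid Y)\le (t+1)\exp\{-d(J^0,J^1)+o_P(N)\}.$$

*(ii) For the random-scan Gibbs sampler,*
$$\log(1+\tau)=d(J^0,J^1)+o_P(N).$$

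The exponent is symmetric in $J^0$ and $J^1$ and does not depend on the size of the signal. Better Bingham samplers cannot reduce it. If the path to the true envelope crosses a gap between eigenvalues $a$ and $b$ of mode $k$, the time is at least
$$\left\{\frac{(a+b)^2}{4ab}\right\}^{N_k/2}e^{-o_P(N)} .$$
The base is the Kantorovich constant of the gap. It increases with the ratio of immaterial to material variance, which is also the source of the envelope's efficiency gain. The next result describes what the sampler reports in the meantime.

**Corollary 1:** *Assume (A1)–(A3). Suppose that in some mode $k$ every true immaterial eigenvalue exceeds every true material one by at least $1/C_0$. Take a warm start with $J_k^0\cap J_k^*=\emptyset$, for example at the leading eigenvectors. For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, every draw of $\beta$ in the first $e^{cN}$ steps of an alternating sampler satisfies*
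$$\|\beta-\beta^*\|_F^2\ge(1-\epsilon)\|\beta^*\|_F^2 .$$

Thus, for exponentially many steps, no draw improves appreciably on the estimate zero.

### 4.3 A Reallocation Move

Suppose the prior is symmetric. For a vector of ranks $\mathbf j=(j_1,\dots,j_m)$, let $o_{\mathbf j}$ be the Kronecker product of the corresponding unit eigenvectors of the $\Sigma_k$. Let $\omega_{\mathbf j}$ be its eigenvalue for $\Sigma$. Define
$$\psi_{\mathbf j}=\frac{o_{\mathbf j}^TY^THYo_{\mathbf j}}{2\omega_{\mathbf j}},\qquad \psi(J)=\sum_{\mathbf j\in J_1\times\cdots\times J_m}\psi_{\mathbf j}.$$
By (1), the conditional probability of $J$ given $\Sigma_1,\dots,\Sigma_m$ is proportional to $e^{\psi(J)}$. There are $\mathcal M=\prod_k\binom{r_k}{u_k}$ allocations. The move is as follows.

1. Let $\hat J_k$ consist of the $u_k$ ranks $j$ with the largest values of $\max\{\psi_{\mathbf j}:j_k=j\}$.
2. Propose $J'$ with probability $q(J')=\frac12\mathbf 1\{J'=\hat J\}+\frac1{2\mathcal M}$.
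3. Accept with probability $\min\{1,e^{\psi(J')-\psi(J)}q(J)/q(J')\}$. On acceptance, permute the columns together with their eigenvalues so that the allocation is $J'$.

The move leaves each $\Sigma_k$, and hence $q$, unchanged. It is therefore a valid Metropolis–Hastings step. Given $X^TY$, it costs $O(Rr)$ operations. Its first part adapts the eigenvector screening of Cook et al. (2016) and Zhang et al. (2023).

Two further conditions make the envelope identifiable.

- **(A4)** In each mode, the true material and immaterial eigenvalues differ by at least $1/C_0$.
- **(A5)** We have $X^TX\succeq I/C_0$ and $s/(r\log N)\to\infty$. Moreover, $\|X\beta^*Q\|_F^2\ge s/C_0$ whenever $Q$ is obtained from $P^*$ by replacing one factor $P_k^*$ with the projector onto a line in $\mathcal E_k^*$.

**Theorem 2:** *Assume (A1)–(A5) and a symmetric prior. Fix $\epsilon>0$, and let $\mathcal U$ be the set of states with $J(x)=J^*$ and $\max_k\|P_k-P_k^*\|_F\le\epsilon$. Then $\Pi(\mathcal U)\to1$ in probability. Let one iteration consist of $M$ Gibbs steps followed by one reallocation move. There is $c>0$ such that, from a warm start at any allocation, the state $x_t$ after $t$ iterations satisfies*
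$$\Pr(x_t\notin\mathcal U\mid Y)\le2^{-t}+o_P(1)\qquad\text{uniformly in }t\le e^{cN}.$$

Corollary 1 and Theorem 2 can apply to the same data. The posterior is then concentrated at the true envelope, and the failure is due entirely to the sampler.

### 4.4 Unrestricted Data

Theorem 2 assumes that the data come from the model. Some restriction on the data is unavoidable.

**Theorem 3:** *Let $m=1$, and fix a symmetric prior with rational parameters. Let $u_1$ and rational matrices $X,Y$ of any size be the input. Write $\chi$ for the diagonal of $P_1$ rounded to the nearest integers.*

*(i) Computing $\chi$ for a maximum likelihood envelope is NP-hard.*

*(ii) If a randomized polynomial-time algorithm can draw $\chi$ within total variation distance $1/4$ of its posterior law, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Low-rank tensor approximation (Hillar and Lim, 2013) and general quadratic optimization over subspaces (Lai et al., 2024) are known to be hard. Theorem 3 involves no tensor and concerns the envelope likelihood itself.

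## 5 The Published Simulations

We ran no new simulations. Instead we compare the published errors with a direct calculation. In the design of Section 2, take $X^TX\approx nI$ and project the least squares estimate onto the true eigenvectors indexed by a fixed allocation $J$. The mean squared error per coefficient is approximately
$$\frac1{nR}\prod_k\sum_{j\in J_k}\sigma_{kj}+\frac1R\Big(\prod_ku_k-\prod_k|J_k\cap J_k^*|\Big). \tag{2}$$

Naji et al. do not specify how their error is normalized, and we read it as a mean square per coefficient. As a check, take $n=30$ and $(r,u)=(20,5),(50,10),(100,10)$. Without any projection, (2) gives 89, 104 and 138, and their GLS errors are 109, 129 and 167.

**Table 1.** Errors reported for the envelope sampler, and formula (2) at the expected eigenvalues for the leading eigenvectors and for the true envelope.

| $(r,u)$ | $n$ | Reported | Leading eigenvectors | True envelope |
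|---|---|---|---|---|
| (20, 5) | 30 | 4.159 | 3.62 | 0.014 |
| | 50 | 2.438 | 2.18 | 0.008 |
| (50, 10) | 30 | 2.109 | 1.93 | 0.007 |
| | 50 | 1.184 | 1.16 | 0.004 |
| (100, 10) | 30 | 0.279 | 0.256 | 0.0009 |
| | 50 | 0.159 | 0.154 | 0.0005 |
| (20, 10) | 30 | 1.382 | 22.5 | 0.113 |
| | 50 | 0.737 | 13.5 | 0.068 |
| (20, 15) | 30 | 0.467 | 8.19 | 0.380 |
| | 50 | 0.299 | 5.03 | 0.228 |

In all six settings with $u<r/2$, the reported error is within 15% of the value for the leading eigenvectors. It is about 300 times the value for the true envelope. For $(20,15)$ the errors are close to those of the true envelope. For $(20,10)$ the reported standard deviations, 3.413 and 2.324, exceed the means, which is consistent with a mixture of successful and trapped runs.

For $r=100$ and $n=30$, the barrier in Theorem 1 is at least $\frac12nr^2\log(4/3)>43{,}000$. This comparison is only suggestive. The theorem is asymptotic, the starting values were not reported, and the printed conditionals differ from the exact ones.

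## 6 Conclusion

Larger images give more information about each mode covariance, and this information prevents an alternating sampler from revising its envelope. The barrier $d$ gives the resulting time exactly on the exponential scale. A stable trace plot therefore does not show that the envelope has been found, and we recommend adding the reallocation move.

Two questions remain open. Theorem 2 guarantees that the envelope is found, but it does not bound the total variation mixing time of the continuous parameters. Also, (A1) excludes three-way images with a fixed number of subjects.

## Appendix

In Sections A.1–A.3 we work on data events whose probability tends to one. Error terms are uniform over states and allocations. The constants $C,c>0$ may depend on the fixed quantities and on the constant $L$ below. Note that $nR=rN\le N^2$.

### A.1 Approximation of the Posterior Distribution

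Let $\phi(z)=z-1-\log z$ and $W=\Sigma^{*1/2}\Sigma^{-1}\Sigma^{*1/2}$. Define the Kullback–Leibler divergences
$$V=\frac n2\,\mathrm{tr}\,\phi(W),\qquad D_k(S)=\frac12\{\mathrm{tr}(S^{-1}\Sigma_k^*)-r_k-\log|S^{-1}\Sigma_k^*|\}.$$
Put $w_k=\mathrm{tr}(\Sigma_k^{-1}\Sigma_k^*)/r_k$ and $\bar\Sigma_k=w_k\Sigma_k$. Then $\bar\Sigma_k$ minimizes $D_k$ among the multiples of $\Sigma_k$. The trace and determinant of a Kronecker product give
$$V=\frac{nR}2\,\phi\Big(\prod_kw_k\Big)+\sum_kN_kD_k(\bar\Sigma_k). \tag{3}$$

All terms in (3) are nonnegative. Hence on $\{V\le LN\}$, the product $\prod_kw_k$ and the eigenvalues of $\bar\Sigma_k$, $\Sigma$ and $W$ lie in $[c,C]$. Since $\phi(z)\ge c(z-1)^2$ for bounded $z$, on this set we also have
$$n\|W-I\|_F^2\le CV,\qquad \|\bar\Sigma_k^{\pm1}-(\Sigma_k^*)^{\pm1}\|_F^2\le CV/N. \tag{4}$$

Measure the distance between states by the largest of the numbers $\|O_k-O_k'\|$ and $|\log\omega_{kj}-\log\omega'_{kj}|$. If $V(x)\le LN$ and $x'$ is at distance $\gamma\le1$ from $x$, then
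$$|V(x)-V(x')|\le CnR\gamma. \tag{5}$$

By (1), $\Pi(dx)=Z^{-1}e^{-F(x)}\rho(x)\,dx$, where
$$F(x)=-\frac n2\log|W|+\frac12\mathrm{tr}(Y\Sigma^{-1}Y^T)-\frac12\mathrm{tr}(E\Sigma^{*-1}E^T)-\psi(x).$$

**Lemma 1.** *For each fixed $L>0$:*

*(a) $F=V+o(N)$ on $\{V\le LN\}$, and $F\ge LN-o(N)$ elsewhere.*

*(b) $\log Z=o(N)$, and every allocation has posterior probability $e^{-o(N)}$.*

*(c) $\Pi(V\ge h)\le e^{-h+o(N)}$ for $0\le h\le LN$.*

**Step 1: noise along low-rank directions.** Let $H_0$ be the projector onto the column space of $X$. Let $\xi$ be the supremum of $\|H_0EQ\|_F^2$ over Kronecker products $Q$ of projectors of ranks at most $2u_k$.

For fixed $Q$, this quantity is stochastically bounded by a constant times a chi-squared variable with boundedly many degrees of freedom. An $N^{-3}$-net of the projectors has $e^{O(r\log N)}$ elements, and $\|E\|_F^2\le CN^2$. A union bound gives
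$$\xi\le Cr\log N. \tag{6}$$

**Step 2: the likelihood near the truth.** For an $n\times R$ matrix $\Delta$, let $F_\Delta(\Sigma)$ be the formula for $F$ with $Y$ replaced by $E+\Delta$ and $\psi$ omitted. With independent standard normal vectors $z_i$,
$$F_0-V=\frac12\sum_{i=1}^n\{z_i^T(W-I)z_i-\mathrm{tr}(W-I)\}.$$
Fix $\Sigma$ with $V\le LN$. By (4) and Bernstein's inequality, $|F_0-V|\le C(\sqrt{Ny}+y)$ with probability at least $1-2e^{-y}$. These matrices $W$ have an $N^{-3}$-net in operator norm of size $e^{O(r^2\log N)}$. Taking $y=Cr^2\log N=o(N)$ shows that $F_0=V+o(N)$ uniformly on $\{V\le LN\}$.

Call $\Delta$ *admissible* if $\Delta=H_0\Delta Q$ for some $Q$ as in Step 1 and $\|\Delta\|_F^2\le s+\xi$. Because $\Sigma$ is a Kronecker product, $\Delta\Sigma^{-1}=H_0\Delta\Sigma^{-1}Q'$ for another such projector $Q'$. On $\{V\le LN\}$, it follows that
$$|F_\Delta-F_0|=\big|\mathrm{tr}(\Delta\Sigma^{-1}E^T)+\tfrac12\mathrm{tr}(\Delta\Sigma^{-1}\Delta^T)\big|\le C(s+\xi)=o(N).$$

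**Step 3: the likelihood elsewhere.** We use geodesic convexity, as in Wiesel (2012) and Franks et al. (2021). Suppose $V>LN$, and fix an admissible $\Delta$. Replace $W$ by $W^t$ for $0\le t\le1$, which is again a Kronecker product.

As a function of $t$, $F_\Delta$ is an affine function plus a nonnegative combination of exponentials, so it is convex. By Step 2 it equals $o(N)$ at $t=0$, and it equals $LN+o(N)$ at a value of $t$ where $V=LN$. Hence it is at least $LN-o(N)$ at $t=1$.

Since $0\preceq H\preceq H_0$ and $P$ commutes with $\Sigma$,
$$F_{\Delta(x)}(\Sigma)\le F(x)\le F_{X\beta^*}(\Sigma),\qquad \Delta(x)=X\beta^*(I-P)-H_0EP .$$
Both $\Delta(x)$ and $X\beta^*$ are admissible. This proves (a).

**Step 4: prior mass.** Part (a) gives $Z\le e^{o(N)}$. Let $\Sigma_k^\circ$ have the eigenvectors of $\Sigma_k^*$ and the eigenvalues $\sigma_{kj}\exp(-2jN^{-2})$. For any $J$, consider the ball of radius $N^{-3}$ about a state with these covariances and allocation $J$.

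All points of the ball lie in $\mathcal X$ and have allocation $J$. By (5) they satisfy $V=O(1)$. The ball has prior mass $e^{-O(r^2\log N)}=e^{-o(N)}$. This proves (b), and (c) follows from (a) and (b). ∎

Part (b) shows that the posterior conditioned on an allocation is a warm start. For the second example, take a state with $V=o_P(N)$ whose log-eigenvalues are bounded and at least $N^{-2}$ apart in each mode. By (a) and (b), the uniform law on the $N^{-3}$-ball about this state is a warm start.

If every step preserves $\Pi$, the density bound of a warm start holds at all later times. So for any set $\mathcal B$,
$$\Pr(x_i\in\mathcal B\text{ for some }i\le t\mid Y)\le(t+1)e^{o(N)}\Pi(\mathcal B). \tag{7}$$

### A.2 Proof of Theorem 1

**Lemma 2.** *Suppose two states with simple mode spectra have $V<b_{kj}$ and share either $P_k$ or $\omega_k$. Then their allocations have the same count $c_{kj}$.*

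*Proof.* Let $S$ have eigenvalues $\ell_1\ge\cdots\ge\ell_{r_k}>0$. Von Neumann's trace inequality gives $\mathrm{tr}(S^{-1}\Sigma_k^*)\ge\sum_i\sigma_{ki}/\ell_i$. If $\ell_j=\ell_{j+1}$, it follows that
$$D_k(S)\ge\frac12\min_{\ell>0}\Big\{\phi\Big(\frac{\sigma_{kj}}\ell\Big)+\phi\Big(\frac{\sigma_{k,j+1}}\ell\Big)\Big\}=\frac{b_{kj}}{N_k}. \tag{8}$$
The minimum is attained at the mean of $\sigma_{kj}$ and $\sigma_{k,j+1}$.

The lemma is immediate when $\omega_k$ is shared. When $P_k$ is shared, join the two matrices $\bar\Sigma_k^{-1}$ by a segment $S_t^{-1}$. The function $D_k(S)$ is convex in $S^{-1}$, so (3) gives $N_kD_k(S_t)<b_{kj}$ throughout.

By (8), the $j$th and $(j+1)$th eigenvalues of $S_t$ never meet. The projector $Q_t$ onto the leading $j$ eigenvectors is therefore continuous in $t$, and it commutes with $P_k$. Thus $\mathrm{tr}(P_kQ_t)$ is a continuous integer-valued function. Its values at the endpoints are the two counts. ∎

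Choose $(k,j)$ attaining $d(J^0,J^1)$. By Lemma 2, an alternating sampler cannot reach $J^1$ without visiting $\{V\ge b_{kj}\}$. Part (i) follows from (7) and Lemma 1(c).

For the upper bound in (ii), we adapt the path method of Holley and Stroock (1988). The adaptation must allow growing dimension, one-dimensional moves and the ordering constraints.

**Step 1: confinement.** Fix $\delta\in(0,1)$ and write $d=d(J^0,J^1)$. Since $b_{kj}\le\frac12N_k\log(\sigma_{kj}/\sigma_{k,j+1})$, we have $\sum_{k,j}b_{kj}\le CN$. So at most $C/\delta$ of the $b_{kj}$ exceed $\delta N$. We can therefore choose $h,h'$ with
$$d+\delta N\le h<h'\le d+2\delta N,\qquad h'-h\ge c\delta^2N,$$
such that no $b_{kj}$ lies in $(h,h')$. Fix $L$ with $LN\ge2\max b_{kj}+5N$.

Under the prior, $T=\sum_k\mathrm{tr}\,\Sigma_k^{-1}$ is a sum of $O(r)$ independent Gamma variables. Chernoff's bound and Lemma 1 give a constant $L'$ with $\Pi(T>L'N)\le e^{-LN}$. Let $\mathcal H$ be the set of states with simple mode spectra that satisfy
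$$V<h',\qquad T\le L'N,\qquad d(J(x),J^1)\le h,\qquad J(x)\ne J^1 .$$

Put $t_0=\lceil e^{(h+h')/2}\rceil$. By (7), the first two conditions hold at all steps up to $t_0$ with probability $1-o(1)$. On that event, Lemma 2 shows that every count with $b_{kj}>h$ is conserved, so the third condition holds too. It remains to show that the chain is unlikely to stay in $\mathcal H$ for $t_0$ steps.

**Step 2: continuous paths.** Let $x_0\in\mathcal H$. We construct a continuous path in $\mathcal X$ from $x_0$ with three properties:

- Each $w_k$ is constant along it.
- It satisfies $V\le V(x_0)+h+O(1)$.
- It ends at allocation $J^1$, with log-eigenvalues at least $N^{-2}$ apart in each mode.

We change one mode at a time. It is enough to specify a matrix $S$ proportional to $\Sigma_k$, since rescaling restores $w_k$ and $D_k(\bar\Sigma_k)\le D_k(S)$.

First, in each mode, move $S^{-1}$ along the segment from $\bar\Sigma_k^{-1}$ to $(\Sigma_k^\circ)^{-1}$. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. After an arbitrarily small perturbation of $\Sigma_k^\circ$, the segment avoids this set. The eigenvectors can then be followed continuously, and the allocation does not change. By convexity, (3) and (5), $V$ rises by at most $O(1)$. At the end, $N_kD_k=O(1)$ in every mode.

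Next suppose that exactly one of the ranks $j,j+1$ is material in mode $k$. Move these two eigenvalues to their mean, and rotate their two columns through a right angle. Then separate the eigenvalues so that $S$ returns to $\Sigma_k^\circ$. This exchanges the roles of the two ranks and respects the ordering within each block. By the calculation in (8) and by (5), $N_kD_k\le b_{kj}+O(1)$ throughout.

We can reach $J^1$ using only exchanges at ranks where the current count differs from that of $J^1$. Indeed, suppose $c_{kj}(J)>c_{kj}(J^1)$ for some $j$. The smallest such $j$ belongs to $J_k$, so we may take the largest such $j$ in $J_k$. Then $j+1\notin J_k$, and the exchange lowers $c_{kj}$ by one and changes no other count. The opposite inequality is handled by taking complements. All the exchanges used have $b_{kj}\le h$.

**Step 3: paths of Gibbs moves.** On $\mathcal H$ we have $w_k\le CN/r$. Since $\prod_kw_k\ge c$, we also have $w_k\ge cN^{-m}$. Hence $|\log\omega_{kj}|\le C\log N$ on all the paths of Step 2.

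Partition this bounded region into $K=e^{O(r^2\log N)}$ cells of diameter at most $\gamma=N^{-6}$. In each cell that meets $\mathcal H$, fix a point $x_0\in\mathcal H$ and its path. Take a shortest sequence $z_0,z_1,\dots$ of points on the path that joins its endpoints with consecutive distances at most $\gamma$. Its even-indexed points lie in different cells, so it has at most $2K$ steps.

An *elementary translation* either adds a constant to one log-eigenvalue or multiplies one $O_k$ on the right by a fixed plane rotation. These maps preserve $dx$ and distances.

Suppose $y$ is within $\gamma$ of $z_i$. In each mode, the rotation from $y$ to $z_{i+1}$ is $\exp(A)$ for a skew matrix $A$ with $\|A\|\le C\gamma$. The product of the plane rotations with angles $A_{ab}$ differs from $\exp(A)$ by $O(r^4\gamma^2)\le\gamma$. Hence $M$ elementary translations take $y$ to within $\gamma$ of $z_{i+1}$, and the intermediate points stay within $O(r^2\gamma)$ of the path. Repeating this gives a list of translations for $x_0$.

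To respect the ordering constraints, put the following translations at the front of the list. For $j=1,\dots,r_k$ in turn, add $(r_k-j)N^{-4}$ to $\log\omega_{kj}$. These translations keep every ordered state ordered. They shift the rest of the path so that its log-eigenvalues within each block are at least $N^{-4}$ apart, which is much more than $r^2\gamma$.

Now apply this one list to every $x\in\mathcal H$ in the cell. We obtain states $x=x^{(0)},\dots,x^{(l)}$ in $\mathcal X$, with $l\le(2K+1)M=e^{o(N)}$. All of them are within $N^{-3}$ of the continuous path, and $J(x^{(l)})=J^1$. By (5), $V(x^{(i)})\le V(x)+h+O(1)$.

At all these states, (4) gives $\mathrm{tr}\,\Sigma_k^{-1}=w_k\{\mathrm{tr}\,\Sigma_k^{*-1}+O(\sqrt r)\}$. Also $\mathrm{tr}(P_k\Sigma_k^{-1})=O(w_k)$. Since $w_k\le CN/r$, the prior density satisfies
$$\log\rho=-\sum_k\lambda_{0k}w_k\,\mathrm{tr}\,\Sigma_k^{*-1}+o(N).$$
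The $w_k$ vary only by factors $1+O(N^{-3})$ along the sequence. Writing $\pi$ for the posterior density, Lemma 1(a) now gives
$$\pi(x)\le e^{h+o(N)}\pi(x^{(i)}),\qquad 0\le i\le l. \tag{9}$$

**Step 4: the exit rate.** Let $\mathsf E_a$ be the conditional expectation for the $a$th Gibbs step. The random-scan operator $\mathsf P=M^{-1}\sum_a\mathsf E_a$ is self-adjoint and nonnegative on $L^2(\Pi)$. Its Dirichlet form is
$$\mathcal D(f)=\frac1M\sum_a\int(f-\mathsf E_af)^2\,d\Pi .$$

Set $\pi=0$ outside $\mathcal X$. If $g$ is an elementary translation in direction $a$, then $\mathsf E_af$ takes the same value at $x$ and at $g(x)$. Since $g$ preserves $dx$,
$$\int\min\{\pi(x),\pi(g(x))\}\,\{f(x)-f(g(x))\}^2\,dx\le4M\mathcal D(f). \tag{10}$$

Let $f$ vanish outside $\mathcal H$. For $x\in\mathcal H$ we have $f(x^{(l)})=0$, so
$$f(x)^2\le l\sum_{i<l}\{f(x^{(i)})-f(x^{(i+1)})\}^2 .$$
Integrate over the part of a cell that lies in $\mathcal H$. Apply (9), change variables to $x^{(i)}$, and apply (10). Summing over the cells gives
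$$\int f^2\,d\Pi\le e^{h+o(N)}\mathcal D(f).$$

Thus $\mathbf 1_{\mathcal H}\mathsf P\mathbf 1_{\mathcal H}$ has norm at most $1-e^{-h-o(N)}$. From a warm start, the probability of staying in $\mathcal H$ for $t_0$ steps is at most
$$e^{o(N)}\exp\{-t_0e^{-h-o(N)}\}\to0 .$$
By Step 1, $\tau\le t_0\le e^{d+2\delta N}$ with probability tending to one. Since $\delta$ is arbitrary, this and part (i) prove part (ii). ∎

### A.3 Proofs of Corollary 1 and Theorem 2

Let $\kappa>0$ be small. The constants in the next three steps do not depend on $\kappa$.

**Step 1: states with $V\le\kappa N$.** By (7) and Lemma 1(c), with probability $1-o(1)$ all states in the first $e^{\kappa N/2}$ steps satisfy $V\le\kappa N$.

Consider a mode in which the separation in (A4) holds. If exactly one of $j,j+1$ belongs to $J_k^*$, then $b_{kj}\ge cN>\kappa N$. By Lemma 2, alternating steps between such states conserve $c_{kj}$. The counts at these ranks determine whether $J_k=J_k^*$.

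Let $\tilde P_k$ project onto the eigenvectors of $\Sigma_k$ with ranks in $J_k^*$. By (4), Weyl's inequality and the Davis–Kahan bound,
$$\|\tilde P_k-P_k^*\|_F\le C\sqrt\kappa. \tag{11}$$

In Corollary 1, conservation of $c_{k,r_k-u_k}$ keeps $J_k$ disjoint from $J_k^*$. Hence $P_k\tilde P_k=0$ and $\|PP^*\|\le C\sqrt\kappa$. Any $\beta=\beta P$ then satisfies
$$\|\beta-\beta^*\|_F^2\ge\|\beta^*(I-P)\|_F^2\ge(1-C\kappa)\|\beta^*\|_F^2 .$$
This proves the corollary.

**Step 2: the scores.** Assume the conditions of Theorem 2, and let $V\le\kappa N$. Then $c\le\omega_{\mathbf j}\le C$ and $cH_0\preceq H\preceq H_0$. By (6) and (A5), $\|H_0Eo_{\mathbf j}\|^2\le\xi=o(s)$. Write $\mathcal J^*=J_1^*\times\cdots\times J_m^*$.

If $\mathbf j\notin\mathcal J^*$, then (11) gives $\|P^*o_{\mathbf j}\|^2\le C\kappa$. Hence $\psi_{\mathbf j}\le C\kappa s+o(s)$.

Now fix $k$ and $j\in J_k^*$. Consider the projector onto the vectors $o_{\mathbf j}$ with $\mathbf j\in\mathcal J^*$ and $j_k=j$. By (11), it is within $C\sqrt\kappa$ of a projector $Q$ from (A5). There are boundedly many such $\mathbf j$, so one of them has $\psi_{\mathbf j}\ge c_1s$, for a constant $c_1>0$.

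For small $\kappa$, these two bounds give $\hat J=J^*$. Any other allocation omits some $j\in J_k^*$, and it adds only boundedly many indices outside $\mathcal J^*$. Therefore
$$\psi(J^*)-\psi(J)\ge c_1s/2\qquad(J\ne J^*). \tag{12}$$

**Step 3: conclusion.** Since $\log\mathcal M=O(\log r)=o(s)$, the number $\zeta=(\mathcal M+1)e^{-c_1s/2}$ tends to zero. Choose $\kappa$ so that the bound in (11) is at most $\epsilon$. Then (12) gives $\Pi(\mathcal U^c)\le\Pi(V>\kappa N)+\zeta\to0$.

By (12), a proposal of $J^*$ is always accepted, and a proposal to leave $J^*$ is accepted with probability at most $\zeta$. By Step 1, Gibbs steps do not leave $J^*$ while $V\le\kappa N$.

Let $p_t$ be the probability that $J(x_t)\ne J^*$ and that $V\le\kappa N$ at all steps through iteration $t$. Then $p_{t+1}\le p_t/2+\zeta$, so $p_t\le2^{-t}+2\zeta$. Together with Step 1, this proves Theorem 2 with $c=\kappa/4$. ∎

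### A.4 Proof of Theorem 3

We reduce from maximum bisection, which asks for a split of the vertices into equal halves that leaves the fewest edges uncut. This problem is NP-hard, since adding isolated vertices reduces maximum cut (Garey et al., 1976) to it. The graph enters through a second-order perturbation, a device familiar from Kempe et al. (2006).

Let $(a_{ij})$ be the adjacency matrix of a graph with a large even number $r$ of vertices. Put $u_1=r/2$, $\varepsilon=r^{-8}$ and $\delta=r^{-21}$, and define
$$\Lambda=\mathrm{diag}(1,\dots,r),\qquad U_{ij}=\varepsilon|i-j|a_{ij},\qquad G_1=I+\delta\Lambda,\qquad G_0=G_1+\delta^2U .$$
For $O=[\Gamma_1\ \Gamma_0]$ and $P=\Gamma_1\Gamma_1^T$, let
$$\Phi(P)=\log|\Gamma_1^TG_1\Gamma_1|+\log|\Gamma_0^TG_0\Gamma_0| .$$

**Step 1: near-minimizers of $\Phi$ give maximum bisections.** Expand both log-determinants to second order, and use $\|\Gamma_0^T\Lambda\Gamma_1\|_F^2=\sum_{i<j}(j-i)^2P_{ij}^2$. This gives
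$$\Phi(P)=\text{const}+\delta^2\Phi_2(P)+O(r^4\delta^3),\qquad \Phi_2(P)=\sum_{i<j}\{(j-i)P_{ij}-\varepsilon a_{ij}\}^2 .$$
The remainder is $o(\delta^2\varepsilon^2)$.

Take a bisection with $e$ uncut edges and coordinate projector $P_0$. Choose a skew matrix $A$, with $\|A\|\le r\varepsilon$, such that $AP_0-P_0A$ has entries $\varepsilon/|i-j|$ on the cut edges and zero elsewhere. Then
$$P=\exp(A)P_0\exp(-A)=P_0+AP_0-P_0A+O(r^2\varepsilon^2),$$
and so $\Phi_2(P)=\varepsilon^2\{e+o(1)\}$.

Conversely, suppose $\Phi_2(P)\le r^2\varepsilon^2$. Then $|P_{ij}|\le2r\varepsilon$ for $i\ne j$. The identity $P^2=P$ gives
$$P_{ii}(1-P_{ii})\le4r^3\varepsilon^2,\qquad |P_{ij}(1-P_{ii}-P_{jj})|\le4r^3\varepsilon^2 .$$
Since $\mathrm{tr}\,P=r/2$, the rounded diagonal $\chi$ defines a bisection. For distinct $i,j$ on the same side, $|P_{ij}|\le8r^3\varepsilon^2$. If $\chi$ leaves $e$ edges uncut, it follows that $\Phi_2(P)\ge\varepsilon^2\{e-o(1)\}$.

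Put $\theta=\delta^2\varepsilon^2/4$. The two bounds show that every $P$ with $\Phi(P)\le\min\Phi+2\theta$ rounds to a maximum bisection.

**Step 2: maximum likelihood.** Take $p=r$. Let $X$ be $I_r$ stacked above zeros, and let $Y$ consist of two $r\times r$ blocks $Y_1,Y_2$ stacked above zeros. Up to a constant, the profile log-likelihood is
$$-\frac n2\big\{\log|\Gamma_1^TY_2^TY_2\Gamma_1|+\log|\Gamma_0^TY^TY\Gamma_0|\big\}.$$
Choose $Y_2^TY_2=2G_1$ and $Y_1^TY_1=3G_0-2G_1\succ0$. Maximizing the likelihood is then the same as minimizing $\Phi$. Rounding the matrix square roots to $O(\log r)$ bits changes $\Phi$ by $o(\theta)$, which Step 1 tolerates. This proves (i).

**Step 3: the posterior.** Let $(\alpha,\lambda)$ be the prior parameters and put $t=4\lambda$. Choose instead, up to the same rounding,
$$Y_1^TY_1=2t(3G_0-2G_1),\qquad Y_2^TY_2=t(4G_1-3G_0)-2\lambda I .$$
Both matrices are positive definite. They satisfy $Y^T(I-H)Y+2\lambda I=2tG_1$ and $Y^TY+2\lambda I=3tG_0$.

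Dropping the ordering within blocks does not change the law of $P$. After integrating out the eigenvalues, $O$ has density proportional to $\exp\{-(n/2+\alpha)\tilde\Phi(O)\}$, where
$$\tilde\Phi(O)=\sum_{j\le r/2}\log(o_j^TG_1o_j)+\sum_{j>r/2}\log(o_j^TG_0o_j)$$
and $o_j$ is the $j$th column of $O$. Hadamard's inequality gives $\tilde\Phi(O)\ge\Phi(P)$, with equality for suitable bases of the two blocks. Hence $\min\tilde\Phi=\min\Phi$.

The function $\tilde\Phi$ is $Cr$-Lipschitz in operator norm. So the set where it is within $\theta$ of its minimum has Haar measure at least $(c\theta/r)^{r^2}$. Therefore
$$\Pi(\Phi>\min\Phi+2\theta)\le(Cr/\theta)^{r^2}e^{-n\theta/2}.$$
This tends to zero for $n=r^3/\theta$, which is polynomial in $r$. By Step 1, a sampler as in (ii) returns a maximum bisection with probability at least $3/4-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
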